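# Minimax Rates and Global Flip-Flop Guarantees for Sparse Matrix-Valued Graphical Models From Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the inverse power spectral density (PSD) of a stationary matrix-valued Gaussian time series when it is a Kronecker product of two sparse factors. Tugnait (2024) gave local error bounds for a sparse-group lasso estimator, under a working model with independent Fourier transforms and a piecewise constant PSD. We prove sharper bounds, valid at every sample size, and extend them to the actual process with an explicit bias term. We then show that flip-flop optimization with eigenvalue constraints reaches statistical accuracy from every feasible starting point, without sample splitting. For Hölder-smooth spectra we determine, up to constants, the minimax Frobenius risk of each factor and of their product. A lag-domain form of the estimator attains these risks. We also give a data-driven choice of the number of lags, with an oracle inequality.

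## I. Introduction

The conditional independence graph (CIG) of a multivariate time series joins two component series when they remain dependent given all the others. For a stationary Gaussian series, an edge is missing exactly when the corresponding entry of the inverse PSD vanishes at all frequencies [2]. Sparse graphs can therefore be learned by estimating a sparse inverse PSD.

If each observation is a $p\times q$ matrix, the graph has $pq$ nodes. In the model of [1] the inverse PSD factors as $\Phi(f)\otimes\Omega$, where $\Omega$ is a constant $p\times p$ matrix and $\Phi$ is a $q\times q$ function of frequency. Their zero patterns, with at most $s_p$ and $s_q$ edges, determine the CIG.

Our aim is to find how accurately these factors can be estimated from $n$ consecutive observations, and whether alternating (flip-flop) minimization achieves that accuracy.

### A. Related Work

Tugnait [1] divides the Fourier frequencies into $M$ windows of length $K$ and collects the values of $\Phi$ in $\Gamma=[\Phi_1\cdots\Phi_M]$. With $\bar\Omega,\bar\Gamma$ denoting scaled true values, [1, Theorem 2] states that with high probability
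$$\|\hat\Omega-\bar\Omega\|_F^2\lesssim\frac{(p+s_p)\ln p}{nq},\qquad \|\hat\Gamma-\bar\Gamma\|_F^2\lesssim\frac{M(q+s_q)\ln(Mq)}{Kp}.\tag{1}$$
Theorem 3 of [1] combines the two bounds. The right sides of (1) must be small, and the factor held fixed must lie near its true value. The underlying tail bounds treat that factor as nonrandom. The discrete Fourier transforms (DFTs) are taken to be independent, with a PSD that is constant on each window. No lower bound is given, and the choice of $M$ is left open.

For i.i.d. matrices, penalized alternating minimization is studied in [3]–[5]. Non-iterative estimators appear in [6], [7], and our one-step estimators follow the same principle. Sun and Khare [8] identify gaps in several earlier proofs. They obtain a joint rate for some local minimizer, which need not be the output of an algorithm. When $p\asymp q\asymp s_p\asymp s_q$, their conditions require $p\ln p/n\to0$. Global guarantees for the unpenalized flip-flop are given in [9].

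For vector time series, group-penalized likelihoods are analyzed in [10], [11], frequency-wise graphical lassos in [12], [13], and a delay-embedding estimator in [14]. These works do not treat an unknown Kronecker factor. Minimax rates for replicated scalar series are given in [15].

### B. Our Contributions, Outline and Notation

Secs. II–IV describe the model, the objective and the algorithm. Sec. V states four results, which are proved in the appendices.

- Theorem 1 sharpens (1). For $\Gamma$, the numerator becomes $M(q+s_q)+s_q\ln q$. No locality or small-error condition is needed.
- Theorem 2 covers all flip-flop iterates and all starting points simultaneously. To our knowledge it is new even for i.i.d. data.
- Theorem 3 gives matching upper and lower bounds for every sparsity level and every smoothness $\beta>0$.
- Theorem 4 selects $M$ from the data.

The main new tool is Lemma 3, which reduces the noise of the two-factor problem to two one-factor problems. It combines Gaussian decoupling [22] with the comparison argument behind Chevet's inequality [23].

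Several other ingredients are borrowed. The basic inequality follows [16], and eigenvalue constraints appear in [10], [17]. Additive group-lasso rates are known in regression [18], as is tuning below the universal threshold [19]. Sparse trigonometric-polynomial inverse spectra are used in [20]. Our selection rule is a complexity penalty in the sense of [21], of capped-$\ell_1$ form [28].

*Notation.* Let $\iota=\sqrt{-1}$, $N=npq$ and $p,q\ge2$. For Hermitian $d\times d$ matrix functions of period one, constants included, put
$$\langle A,B\rangle=\frac1d\int_0^1\operatorname{tr}(A(f)B(f))\,df,\qquad \|A\|_2^2=\langle A,A\rangle .$$
The operator norm, maximized over $f$, is $\|A\|$, so $\|A\|_2\le\|A\|$. The *shape* of $A\succ0$ is $\operatorname{sh}(A)=A/\langle I,A\rangle$. A subscript $d\in\{p,q\}$ labels a factor, and $N_d=N/d$. The constants $C,c>0$ may change from line to line. They never depend on $n,p,q,M,K,s_p,s_q$.

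## II. System Model

Let $Z(t)\in\mathbb R^{p\times q}$ be zero-mean, stationary and Gaussian. With $z(t)=\operatorname{vec}Z(t)$, assume
$$E\{z(t+\tau)z^\top(t)\}=\Psi(\tau)\otimes\Sigma^\diamond,\qquad \Psi(\tau)=\int_0^1S^\diamond(f)e^{\iota2\pi f\tau}df.\tag{2}$$
The true factors are $\Omega^\diamond=(\Sigma^\diamond)^{-1}$ and $\Phi^\diamond=(S^\diamond)^{-1}$. We fix their relative scale by $\operatorname{tr}\Omega^\diamond=p$.

The data matrix $X=[Z(0)\cdots Z(n-1)]\in\mathbb R^{p\times nq}$ satisfies $\operatorname{Cov}(\operatorname{vec}X)=R\otimes\Sigma^\diamond$, where $R$ has $(t,t')$ block $\Psi(t-t')$. The eigenvalues of $R$ lie between the extreme eigenvalues of $S^\diamond$.

## III. Penalized Negative Log-Likelihood

Let $\mathcal V_p$ be the space of real symmetric $p\times p$ matrices. Below we specify a space $\mathcal V_q$ of Hermitian functions and a linear map $T$ from $\mathcal V_q$ to real symmetric $nq\times nq$ matrices. The objective is $\mathcal L=\mathcal L_0+P_p(\Omega)+P_q(\Phi)$, where
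$$\mathcal L_0(\Omega,\Phi)=-\frac1p\ln\det\Omega-\frac1q\int_0^1\ln\det\Phi(f)\,df+\frac1N\operatorname{tr}\big(\Omega XT(\Phi)X^\top\big),\tag{3}$$
$$P_d(B)=\frac{\lambda_d}{d}\sum_{i\ne j}\Big(\alpha\|B_{ij}\|_{L^1}+(1-\alpha)\|B_{ij}\|_{L^2}\Big),\qquad 0\le\alpha<1.\tag{4}$$
For $d=p$, (4) is the ordinary lasso penalty.

*Window form.* Let $n/6\le KM<n/2$, as holds in [1]. An element of $\mathcal V_q$ equals $\Phi_k$ on the $k$th of $M$ equal subintervals of $(0,1/2)$, and $\Phi(-f)$ is the complex conjugate of $\Phi(f)$. With $y_j=n^{-1/2}(e^{\iota2\pi jt/n})_{t=0}^{n-1}$ and $\mathcal I_k=\{(k-1)K+1,\dots,kK\}$, set
$$T(\Phi)=\frac n{KM}\operatorname{Re}\sum_{k=1}^M\sum_{j\in\mathcal I_k}y_jy_j^H\otimes\Phi_k .$$
Then $\mathcal L$ is the objective of [1], whose tuning parameters equal our $\lambda_p/p$ and $\lambda_q/(Mq)$. Also $\|\Phi\|_2^2=\|\Gamma\|_F^2/(Mq)$. Let $\tilde S$ be the step function with values
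$$\tilde S_k=\frac1K\sum_{j\in\mathcal I_k}(y_j\otimes I_q)^HR\,(y_j\otimes I_q).$$

*Lag form.* Let $1\le M\le1+n/4$. Here $\mathcal V_q$ consists of the functions $\Phi(f)=\sum_{|\tau|<M}\Phi_\tau e^{-\iota2\pi f\tau}$ with real coefficients satisfying $\Phi_{-\tau}=\Phi_\tau^\top$. The $(t,t')$ block of $T(\Phi)$ is
$$\frac{n}{n-|t-t'|}\,\Phi_{t-t'} .$$
This amounts to using unbiased sample autocovariances, and it removes spectral leakage. In this form put $\tilde S=S^\diamond$.

In both forms $\operatorname{tr}(T(\Phi)R)=nq\langle\tilde S,\Phi\rangle$. Hence
$$\frac1N\operatorname{tr}\big(\Omega XT(\Phi)X^\top\big)=a_p(\Omega)\,a_q(\Phi)+\xi(\Omega,\Phi),\tag{5}$$
where $a_p(\Omega)=\langle\Sigma^\diamond,\Omega\rangle$, $a_q(\Phi)=\langle\tilde S,\Phi\rangle$, and $\xi$ is a zero-mean random bilinear form.

## IV. Optimization

### A. Flip-Flop Optimization

Let $\kappa$ be the eigenvalue bound in (A1) below. Put $b=4\kappa^2$ and $\mathcal B_d=\{B\in\mathcal V_d:b^{-1}I\preceq B\preceq bI\}$. The two half-steps are the strictly convex problems
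$$\hat\Omega(\Phi)=\arg\min_{\Omega\in\mathcal B_p}\mathcal L(\Omega,\Phi),\qquad \hat\Phi(\Omega)=\arg\min_{\Phi\in\mathcal B_q}\mathcal L(\Omega,\Phi).$$
Starting from any $\tilde\Omega^{(0)}\in\mathcal B_p$, compute for $m=0,1,\dots$
$$\Omega^{(m)}=\operatorname{sh}(\tilde\Omega^{(m)}),\qquad\Phi^{(m)}=\hat\Phi(\Omega^{(m)}),\qquad\tilde\Omega^{(m+1)}=\hat\Omega\big(\operatorname{sh}(\Phi^{(m)})\big).\tag{6}$$
In the window form, this differs from the iteration of [1] only in the eigenvalue constraints and the normalization.

### B. Selection of $M$

Use the lag form, and let $\mathcal M$ be the set of powers of two in $[1,1+n/4]$. For $M\in\mathcal M$, write $\hat\Phi_M$ for $\hat\Phi(I_p)$ and $\lambda_{q,M}$ for its tuning parameter. Define
$$\operatorname{pen}_M(\Phi)=\frac{qM}N+\frac1q\sum_{i\ne j}\min\big\{\lambda_{q,M}^2,\ \lambda_{q,M}\|\Phi_{ij}\|_{L^2}\big\},$$
$$\hat M\in\arg\min_{M\in\mathcal M}\big\{\mathcal L_0(I_p,\hat\Phi_M)+C_{\rm ic}\operatorname{pen}_M(\hat\Phi_M)\big\}.\tag{7}$$

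## V. Theoretical Analysis

Assumptions (A1) and (A2) hold throughout. Assumption (A3) is used only where stated.

- **(A1)** For a known $\kappa\ge2$, the eigenvalues of $\Omega^\diamond$ and of every $\Phi^\diamond(f)$ lie in $[1/\kappa,\kappa]$.
- **(A2)** The edge sets $\mathcal S_p$ of $\Omega^\diamond$ and $\mathcal S_q$ of $\Phi^\diamond$ satisfy $|\mathcal S_d|\le s_d$, for integers $0\le s_d\le d(d-1)/2$.
- **(A3)** For fixed $\beta,L>0$ and $k=\lceil\beta\rceil-1$, we have $\|\partial^k\Phi^\diamond(f)-\partial^k\Phi^\diamond(f')\|\le L|f-f'|^{\beta-k}$.

A *reference* is a nonrandom $\Phi^\circ\in\mathcal V_q$ with edges in $\mathcal S_q$ and eigenvalues in $[1/(2\kappa),2\kappa]$. Its *bias* is $\varepsilon=\|\tilde S-(\Phi^\circ)^{-1}\|_2$. In the lag form, $\varepsilon\asymp\|\Phi^\circ-\Phi^\diamond\|_2$. Theorems 1 and 2 hold for each reference.

Put $M_p=1$ and $M_q=M$, so that $M_d\le N_d$. Fix $\gamma\ge1$, choose any $u_p,u_q\ge0$, and define
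$$v_d(u)=M_d+u+\frac{M_du^2}{N_d},\qquad\lambda_d=C_\lambda\sqrt{\frac{v_d(u_d)}{N_d}},$$
$$\rho_d=\frac{dM_d+s_dv_d(u_d)}N,\qquad\delta_d=\frac{d^{1-\gamma}+d^2e^{-u_d}}N .$$
Here $C_\lambda$ is a sufficiently large constant depending on $\kappa$ and $\alpha$. Other constants may depend on $\kappa,\alpha,\gamma,C_\lambda$, and on $\beta,L$ under (A3).

We write $W=\mathcal O_E(\rho;\delta)$ if $E(W-C\rho)_+\le C\delta$. This gives both
$$EW\le C(\rho+\delta)\qquad\text{and}\qquad P(W>2C\rho)\le\delta/\rho .$$
Such bounds may be added and multiplied by constants.

***Theorem 1.*** Use either form of the objective.

(i) For every nonrandom $\Phi\succ0$ in $\mathcal V_q$ with $\|\Phi\|\le b^2$ and $a_q(\Phi)\in[1/\kappa,\kappa]$,
$$\|\hat\Omega(\Phi)-\Omega^\diamond/a_q(\Phi)\|_2^2=\mathcal O_E(\rho_p;\ \delta_p).$$

(ii) For every nonrandom $\Omega\succ0$ with $\|\Omega\|\le b^2$ and $a_p(\Omega)\in[1/\kappa,\kappa]$,
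$$\|\hat\Phi(\Omega)-\Phi^\circ/a_p(\Omega)\|_2^2=\mathcal O_E(\rho_q+\varepsilon^2;\ \delta_q).\quad\bullet$$

The conditions on the fixed factor hold for the identity, for the shape of any element of $\mathcal B_d$, and throughout the balls used in [1, Theorem 2].

*Remark 1.* The proofs of Theorems 1 and 2 use nothing about $R$ except that its eigenvalues lie in $[1/\kappa,\kappa]$. They therefore cover the working model of [1], which corresponds to a block-circulant $R$. In that model, the values of $\Phi^\diamond$ at the window centers form a reference with $\varepsilon=0$.

The probability bounds of [1] are vacuous unless $\ln p\le nq$ and $M\ln q\le np$. In that range, take $u_d=(\gamma+1)\ln d$. Theorem 1 gives
$$\|\hat\Omega-\bar\Omega\|_F^2\le C\,\frac{p+s_p\ln p}{nq},\qquad\|\hat\Gamma-\bar\Gamma\|_F^2\le C\,\frac{M(q+s_q)+s_q\ln q}{Kp},\tag{8}$$
with failure probabilities at most $2p^{-\gamma}$ and $2q^{-\gamma}$. The first bound removes the logarithm from the diagonal term in (1). The second improves (1) by a factor of order at least $\min\{M,\ln(Mq)\}$.

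If the right sides of (8) are small, as they are under the assumptions of [1], then the minimizers are interior to $\mathcal B_d$. By convexity, (8) then holds for the unconstrained estimators of [1], with our tuning. $\Box$

The next theorem concerns the iterates (6), for which the fixed factor depends on the data. Let
$$\mathrm{Err}_m=\|\Omega^{(m)}-\Omega^\diamond\|_2^2+\|\Phi^{(m)}-\Phi^\circ\|_2^2,\qquad \rho=\rho_p+\rho_q+\varepsilon^2,\qquad\delta=\delta_p+\delta_q .$$

***Theorem 2.*** Use either form of the objective.

(i) There is one random variable $W=\mathcal O_E(\rho;\delta)$ such that, simultaneously for all $\tilde\Omega^{(0)}\in\mathcal B_p$ and all $m\ge0$,
$$\mathrm{Err}_m\le W+C(1+\lambda_p\sqrt p)\,4^{-m}.$$
In particular, every fixed point of (6) has error at most $W$.

(ii) For every nonrandom starting point, $\sup_{m\ge1}\mathrm{Err}_m=\mathcal O_E(\rho;\delta)$. $\bullet$

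*Remark 2.* For i.i.d. data, use the lag form with $M=1$ and $\Phi^\circ=\Phi^\diamond$. Then $\mathcal L$ is the objective of [3], [8], and $\varepsilon=0$. If $p\asymp q\asymp s_p\asymp s_q$ and $u_d=\ln(ed)$, the worst fixed point has expected error $O(\ln p/(np))$. This tends to zero as $p\to\infty$ even when $n=1$, whereas [8] requires $n\gg p\ln p$. $\Box$

We turn to optimality. Let $\mathcal F$ be the class of processes (2) satisfying (A1)–(A3). Put $\ell_d=\ln\big(ed^2/(d+s_d)\big)$ and
$$r_p=\min\Big\{1,\ \frac{p+s_p\ell_p}{N}\Big\},\qquad r_q=\min\Big\{1,\ \Big(\frac{q+s_q}N\Big)^{\frac{2\beta}{2\beta+1}}+\frac{s_q\ell_q}N+n^{-2\beta}\Big\}.$$

***Theorem 3.*** Suppose $\ln p\le nq$ and $\ln^2q\le np$. With infima taken over all estimators,
$$\inf_{\hat\Omega}\sup_{\mathcal F}E\|\hat\Omega-\Omega^\diamond\|_2^2\asymp r_p,\qquad\inf_{\hat\Phi}\sup_{\mathcal F}E\|\hat\Phi-\operatorname{sh}(\Phi^\diamond)\|_2^2\asymp r_q,$$
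$$\inf_{\hat\Theta}\sup_{\mathcal F}E\|\hat\Theta-\Phi^\diamond\otimes\Omega^\diamond\|_2^2\asymp r_p+r_q .$$
Use the lag form with $u_d=\ell_d$ and
$$M=\min\Big\{\big\lceil (N/(q+s_q))^{1/(2\beta+1)}\big\rceil,\ \lfloor1+n/4\rfloor\Big\}.\tag{9}$$
Then $\operatorname{sh}(\hat\Omega(I_q))$ and $\operatorname{sh}(\hat\Phi(I_p))$ attain the first two rates. The iterate $\Phi^{(m)}\otimes\Omega^{(m)}$ attains the third for every $m\ge1$ from a nonrandom start, and for every $m\ge2\ln N$ from a data-dependent start. $\bullet$

*Remark 3.* The three terms of $r_q$ are the costs of estimating $q+s_q$ smooth functions, of locating the edges, and of never observing lags beyond $n-1$. The last cost does not decrease with $p$. When $s_q\lesssim q$, it exceeds the first once $p\gg n^{2\beta}$. The working model of [1] does not show this limit. $\Box$

***Theorem 4.*** Suppose $\ln^2q\le np$. Take $u_q=\ln(eq)$ and a sufficiently large constant $C_{\rm ic}$. Let $\varepsilon_M$ be the smallest bias of a reference in the lag form of order $M$. Then
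$$E\|\operatorname{sh}(\hat\Phi_{\hat M})-\operatorname{sh}(\Phi^\diamond)\|_2^2\le C\min_{M\in\mathcal M}\Big\{\frac{M(q+s_q)+s_q\ln q}N+\varepsilon_M^2\Big\}+C\,\frac{\ln(2n)}{np}.$$
Under (A3), this risk is at most a constant times $r_q$ with $\ell_q$ replaced by $\ln q$. $\bullet$

Rule (7) uses none of $\beta,L,s_q$. It attains the minimax rate whenever $s_q\le q^{2-\nu}$ for a fixed $\nu>0$, since then $\ell_q\asymp\ln q$.

## VI. Conclusions

We determined the minimax Frobenius risk in the sparse Kronecker time series model, and showed that constrained flip-flop optimization attains it from any feasible start. Our results require a known eigenvalue bound, exact solution of the convex half-steps, and a nonzero group penalty ($\alpha<1$). The constants are not optimized, and we report no numerical experiments.

Theorem 2 bounds the error of the iterates but does not assert that they converge to a point. It also gives only the joint rate. Whether each flip-flop factor attains its own rate, as the one-step estimators do, remains open.

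## Appendix A. Technical Lemmas and Proof of Theorem 1

For $B\in\mathcal V_d$, put $e_d(B)=\|B\|_2^2+P_d(B)$. For $i\le j$, let $\mathcal V_d^{ij}$ be the subspace supported on the entries $(i,j)$ and $(j,i)$. These subspaces decompose $\mathcal V_d$ orthogonally.

***Lemma 1.*** (i) For $B\in\mathcal V_q$, we have $\|T(B)\|\le3\|B\|$ and $\|T(B)\|_F^2\le3nq\|B\|_2^2$.

(ii) Each $\mathcal V_d^{ij}$ has a basis $F_1,\dots,F_J$, orthonormal for $d\langle\cdot,\cdot\rangle$, with $J\le2M_d$ and $\|F_k\|\le\sqrt2$. $\bullet$

*Proof.* (i) In the window form, the vectors $y_{\pm j}$, $1\le j\le KM$, are orthonormal. In a basis containing them, $T(B)$ is block diagonal. Its nonzero blocks are $nB_k/(2KM)$ and their conjugates, each repeated $K$ times. Both bounds follow from $n/(2KM)\le3$.

In the lag form, Parseval's identity gives
$$\|T(B)\|_F^2=\sum_{|\tau|<M}\frac{n^2}{n-|\tau|}\|B_\tau\|_F^2\le\tfrac43nq\|B\|_2^2 .$$
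Let $\mathcal D$ multiply the $\tau$th coefficient by $|\tau|/n$. If $M=1$, then $\mathcal D=0$. Otherwise $\mathcal DB=\frac{M-1}n(B-\mathcal K*B)$, where $\mathcal K$ is the Fejér kernel with coefficients $(1-|\tau|/(M-1))_+$. Since $\mathcal K$ is a probability density, $\|\mathcal DB\|\le\|B\|/2$. The matrix $T(B)$ is block Toeplitz with symbol $\sum_{j\ge0}\mathcal D^jB$, so $\|T(B)\|\le2\|B\|$.

(ii) Let $E_{ij}$ be the matrix units. For $\mathcal V_p$, use $E_{ii}$ or $(E_{ij}+E_{ji})/\sqrt2$. In the window form, multiply these and $\iota(E_{ij}-E_{ji})/\sqrt2$ by the discrete cosine basis on the $M$ windows, scaled to mean square one. In the lag form, use $E_{ii}$ and $\sqrt2\cos(2\pi f\tau)E_{ii}$, $0<\tau<M$, on the diagonal. Off the diagonal, use $(E_{ij}e^{-\iota2\pi f\tau}+E_{ji}e^{\iota2\pi f\tau})/\sqrt2$, $|\tau|<M$. $\Box$

Let $G,G_p,G_q$ be independent $p\times nq$ standard Gaussian matrices. Define the one-factor processes
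$$\zeta_p(A)=N^{-1}\operatorname{tr}(AGG_p^\top),\qquad\zeta_q(B)=N^{-1}\operatorname{tr}(GT(B)G_q^\top).$$

***Lemma 2.*** There is an absolute constant $C_0$ such that, for each fixed $\eta'>0$ with $\eta'(1-\alpha)C_\lambda\ge C_0$,
$$U_d:=\sup_{B\in\mathcal V_d}\{\zeta_d(B)-\eta'e_d(B)\}=\mathcal O_E(dM_d/N;\ \delta_d).\quad\bullet$$

*Proof.* Fix $i\le j$ and the basis of Lemma 1. Put $H_k=I_{nq}\otimes F_k$ for the factor $p$, and $H_k=T(F_k)\otimes I_p$ for the factor $q$. Then
$$\|H_k\|\le3\sqrt2,\qquad \Big\|\sum_k x_kH_k\Big\|_F^2\le3N_d\|x\|^2 .$$
With $g=\operatorname{vec}G$, define
$$H=N_d^{-1/2}[H_1g\ \cdots\ H_Jg],\qquad Y_{ij}=\|H^\top\operatorname{vec}G_d\| .$$
We have $E\|H\|_F^2\le6M_d$ and $\|EH^\top H\|\le3$. Entry $(k,l)$ of $H^\top H$ has variance at most $2\|H_kH_l\|_F^2/N_d^2\le C/N_d$. Bounding $H^\top H-EH^\top H$ in Frobenius norm gives
$$E\|H\|^2\le3+CM_d/\sqrt{N_d}.$$
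Both $\|H\|_F$ and $\|H\|$ are $C\sqrt{M_d/N_d}$-Lipschitz in $g$. Given $g$, the variable $Y_{ij}$ is $\|H\|$-Lipschitz in $G_d$ and has mean at most $\|H\|_F$. Three applications of Gaussian concentration show that, with probability at least $1-3e^{-t}$,
$$Y_{ij}^2\le C\Big[M_d+\frac{M_dt}{N_d}+t\Big(1+\frac{M_d}{\sqrt{N_d}}+\frac{M_dt}{N_d}\Big)\Big]\le C_0^2\,v_d(t).$$
The last step uses $M_d\le N_d$ and $2t/\sqrt{N_d}\le1+t^2/N_d$. Since $\sqrt{v_d(u+t)}\le\sqrt{v_d(u)}+\sqrt t+t$, it follows that for all $u,t\ge0$,
$$P\big(Y_{ij}-C_0\sqrt{v_d(u)}>C_0(\sqrt t+t)\big)\le3e^{-u-t}.\tag{10}$$

Let $x_{ij}$ be the Euclidean norm of the coordinates of $B$ in $\mathcal V_d^{ij}$. Then
$$\zeta_d(B)\le\frac1{d\sqrt{N_d}}\sum_{i\le j}Y_{ij}x_{ij},\qquad e_d(B)\ge\frac1d\sum_{i\le j}x_{ij}^2+\frac{(1-\alpha)\lambda_d}d\sum_{i<j}x_{ij}.$$
Maximizing over each $x_{ij}\ge0$ gives
$$4\eta'NU_d\le\sum_iY_{ii}^2+\sum_{i<j}\big(Y_{ij}-C_0\sqrt{v_d(u_d)}\big)_+^2 .$$
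By (10), the second sum has expectation at most $Cd^2e^{-u_d}$.

The first sum is at most $2C_0^2dM_d+2\sum_i\chi_i$, where $\chi_i=(Y_{ii}-C_0\sqrt{M_d})_+^2$. The $\chi_i$ depend on disjoint sets of Gaussian entries, so they are independent. By (10) with $u=0$, each of their moments is bounded by a constant. The Marcinkiewicz–Zygmund inequality now yields
$$E\Big(\sum_i(\chi_i-E\chi_i)-d\Big)_+\le d^{1-2\gamma}E\Big|\sum_i(\chi_i-E\chi_i)\Big|^{2\gamma}\le Cd^{1-\gamma}.$$
Adding the bounds for the two sums proves the lemma. $\Box$

We use the Sudakov–Fernique inequality with offsets [24]. If finite centered Gaussian families satisfy $E(X_i-X_j)^2\le E(Y_i-Y_j)^2$ for all $i,j$, then $E\max_i(X_i+m_i)\le E\max_i(Y_i+m_i)$ for arbitrary real $m_i$. It extends to the suprema below by monotone convergence along countable dense sets.

***Lemma 3.*** Let $\eta=1/(16\kappa b^3)$, and let $A\in\mathcal V_p$ and $B\in\mathcal V_q$ range over $\|A\|,\|B\|\le b^2$. Then
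$$V:=\sup_{A,B}\{|\xi(A,B)|-\eta e_p(A)-\eta e_q(B)\}=\mathcal O_E\big((p+qM)/N;\ \delta_p+\delta_q\big).$$
For nonrandom $A_*,B_*$ in the same ranges,
$$V_p(B_*):=\sup_A\{|\xi(A,B_*)|-\eta e_p(A)\}=\mathcal O_E(p/N;\ \delta_p),$$
$$V_q(A_*):=\sup_B\{|\xi(A_*,B)|-\eta e_q(B)\}=\mathcal O_E(qM/N;\ \delta_q).\quad\bullet$$

*Proof.* The ranges are symmetric, so the absolute values can be dropped.

*Step 1: decoupling.* Let $X'$ be an independent copy of $X$. Then $X_\pm=(X\pm X')/\sqrt2$ are independent copies of $X$. Because $A$ and $T(B)$ are symmetric,
$$\xi(A,B)=E\big\{2N^{-1}\operatorname{tr}(AX_+T(B)X_-^\top)\mid X\big\}.$$
Since $R\otimes\Sigma^\diamond\preceq\kappa^2I$, we can add independent centered Gaussian matrices to $X_+$ and $X_-$ to obtain $\kappa G$ and $\kappa G'$, with $G,G'$ independent and standard. Thus $\xi=E\{\xi^*\mid X\}$, where
$$\xi^*(A,B)=2\kappa^2N^{-1}\operatorname{tr}\big(AGT(B)G'^\top\big).$$
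For each $t\ge0$, $(V-t)_+$ is a convex function of $\xi$. By Jensen's inequality, it suffices to bound its expectation with $\xi^*$ in place of $\xi$.

*Step 2: separating the factors.* Condition on $G$. By Lemma 1,
$$\|AGT(B)-\bar AGT(\bar B)\|_F\le3b^2\|(A-\bar A)G\|_F+b^2\|GT(B-\bar B)\|_F.\tag{11}$$
Hence the increments of the Gaussian process $\xi^*$ have variances no larger than those of $K_0\{\zeta_p(A)+\zeta_q(B)\}$, where $K_0=8\kappa^2b^2$.

Apply the comparison inequality with offsets $-\eta e_p(A)-\eta e_q(B)-t_p-t_q$. To obtain the positive part, include a second copy of the index $(0,0)$ with offset zero. Averaging over $G$ gives
$$E(V-t_p-t_q)_+\le E(K_0U_p-t_p)_++E(K_0U_q-t_q)_+,$$
where $U_d$ is defined with $\eta'=\eta/K_0$. Lemma 2 applies once $C_\lambda\ge C_0K_0/(\eta(1-\alpha))$. Taking $t_d=CdM_d/N$ proves the first claim.

If one argument is fixed, one term of (11) vanishes. The same proof then uses only $\zeta_p$ or only $\zeta_q$, and gives the other two claims. $\Box$

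***Lemma 4.*** For every data set, and all $\Omega,\Phi\succ0$ with $a_p(\Omega),a_q(\Phi)\in[1/\kappa,\kappa]$, the errors $A=\hat\Omega(\Phi)-\Omega^\diamond/a_q(\Phi)$ and $B=\hat\Phi(\Omega)-\Phi^\circ/a_p(\Omega)$ satisfy $\|A\|,\|B\|\le b$ and
$$e_p(A)\le4b^2|\xi(A,\Phi)|+C\rho_p,\qquad e_q(B)\le4b^2|\xi(\Omega,B)|+C(\rho_q+\varepsilon^2).\quad\bullet$$

*Proof.* Let $a=a_p(\Omega)$. Both $\hat\Phi(\Omega)$ and $\Phi^\circ/a$ belong to $\mathcal B_q$, so $\|B\|\le b$. On $\mathcal B_q$, the second derivative of $-q^{-1}\int\ln\det$ in a direction $D$ satisfies
$$b^{-2}\|D\|_2^2\le\frac1q\int_0^1\operatorname{tr}(\Phi^{-1}D\Phi^{-1}D)\,df\le b^2\|D\|_2^2.\tag{12}$$
Let $B_{\mathcal S}$ be the restriction of $B$ to $\mathcal S_q$. The triangle and Cauchy–Schwarz inequalities give
$$P_q(\Phi^\circ/a+B)-P_q(\Phi^\circ/a)\ge P_q(B)-2P_q(B_{\mathcal S}),\qquad P_q(B_{\mathcal S})\le C_\lambda\sqrt{2\rho_q}\,\|B\|_2 .$$
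Compare the objective at its minimizer with its value at $\Phi^\circ/a$. By (5) and (12),
$$0\ge\frac{\|B\|_2^2}{2b^2}+a\langle\tilde S-(\Phi^\circ)^{-1},B\rangle+\xi(\Omega,B)+P_q(B)-2P_q(B_{\mathcal S}).$$
The second and last terms together have absolute value at most
$$C(\varepsilon+\sqrt{\rho_q})\|B\|_2\le\frac{\|B\|_2^2}{4b^2}+C(\rho_q+\varepsilon^2).$$
This proves the bound for $B$. The proof for $A$ is the same, with no bias term because $\Sigma^\diamond=(\Omega^\diamond)^{-1}$. $\Box$

*Proof of Theorem 1.* In Lemma 4, use $|\xi(A,\Phi)|\le\eta e_p(A)+V_p(\Phi)$ and its counterpart for $B$. Since $4b^2\eta\le1/2$, Lemma 3 gives
$$e_p(A)=\mathcal O_E(\rho_p;\delta_p),\qquad e_q(B)=\mathcal O_E(\rho_q+\varepsilon^2;\delta_q).\tag{13}$$
The theorem follows because $e_d\ge\|\cdot\|_2^2$. $\Box$

## Appendix B. Proof of Theorem 2

We first record the effect of normalization. Suppose $U=\sigma U_0+D\in\mathcal B_d$, with $\sigma>0$ and $U_0\succ0$. Then $\operatorname{sh}(U)-\operatorname{sh}(U_0)=\{D-\langle I,D\rangle\operatorname{sh}(U_0)\}/\langle I,U\rangle$, so
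$$\|\operatorname{sh}(U)-\operatorname{sh}(U_0)\|_2\le b\,(1+\|\operatorname{sh}(U_0)\|)\,\|D\|_2.\tag{14}$$

Put $a_m=a_p(\Omega^{(m)})$, $c_0=1$ and $c_{m+1}=a_q(\operatorname{sh}(\Phi^{(m)}))$. These numbers lie in $[1/\kappa,\kappa]$, because the eigenvalues of $\Sigma^\diamond$ and $\tilde S$ do. Define
$$A_m=\tilde\Omega^{(m)}-\Omega^\diamond/c_m,\qquad B_m=\Phi^{(m)}-\Phi^\circ/a_m .$$
Both have operator norm at most $b$. Let $W_0=V+V_p(\Phi^\circ)+V_q(\Omega^\diamond)+\rho$. All four terms are nonnegative, and none depends on the starting point. By Lemma 3, $W_0=\mathcal O_E(\rho;\delta)$.

We have $\Omega^{(m)}=\theta(\Omega^\diamond/c_m+A_m)$ for some $0<\theta\le b$. Therefore
$$|\xi(\Omega^{(m)},B_m)|\le b\kappa\big\{|\xi(\Omega^\diamond,B_m)|+|\xi(A_m,B_m)|\big\}\le b\kappa\big\{2\eta e_q(B_m)+\eta e_p(A_m)+W_0\big\}.$$
Since $4b^3\kappa\eta=1/4$, Lemma 4 gives
$$e_q(B_m)\le\tfrac12e_q(B_m)+\tfrac14e_p(A_m)+CW_0 .$$
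The same argument applies to $\operatorname{sh}(\Phi^{(m)})=\theta'(\Phi^\circ/a_m+B_m)$, where $0<\theta'\le b$. We obtain
$$e_q(B_m)\le\tfrac12e_p(A_m)+CW_0,\qquad e_p(A_{m+1})\le\tfrac12e_q(B_m)+CW_0.\tag{15}$$
By (14), $\|\Omega^{(m)}-\Omega^\diamond\|_2\le C\|A_m\|_2$. Also $|a_m-1|\le\kappa\|\Omega^{(m)}-\Omega^\diamond\|_2$. Hence
$$\mathrm{Err}_m\le C\{e_p(A_m)+e_q(B_m)\}.$$

For (i), note that $\sum_{i,j}|[A_0]_{ij}|\le p\|A_0\|_F\le bp^{3/2}$. Thus $e_p(A_0)\le b^2+b\lambda_p\sqrt p$, and iterating (15) proves the bound with $W=CW_0$. For a fixed point, start there and let $m\to\infty$.

For (ii), (15) gives $\sup_{m\ge1}\mathrm{Err}_m\le C\{e_q(B_0)+W_0\}$. Since the start is nonrandom, (13) applies to $B_0$. $\Box$

## Appendix C. Proof of Theorem 3

*Upper bounds.* We use the linear form of Jackson's theorem [25]. There are real even trigonometric polynomials $\mathcal J_M$ of degree less than $M$ such that $\sup|g-\mathcal J_M*g|\le C_\beta LM^{-\beta}$ for every periodic scalar $g$ with $\beta$-Hölder constant $L$. Applying this to $x^H\Phi^\diamond x$ for unit vectors $x$ gives
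$$\|\Phi^\diamond-\mathcal J_M*\Phi^\diamond\|\le C_\beta LM^{-\beta}.$$
The convolution lies in $\mathcal V_q$ and creates no new edges. If the right side is at most $1/(2\kappa)$, take the convolution as $\Phi^\circ$. Otherwise $M$ is bounded by a constant, and we take $\Phi^\circ=I$. In both cases
$$\varepsilon+\|\Phi^\circ-\Phi^\diamond\|_2\le CM^{-\beta}.\tag{16}$$

Since $1\le\ell_d\le\ln(ed)$, the hypotheses give $v_d(\ell_d)\le C(M_d+\ell_d)$. Also $\delta_d\le C(d+s_d)/N$. Therefore
$$\rho_p+\delta_p\le C\,\frac{p+s_p\ell_p}N,\qquad\rho_q+\delta_q+\varepsilon^2\le C\Big\{\frac{M(q+s_q)+s_q\ell_q}N+M^{-2\beta}\Big\}.$$
With (9), these are at most $Cr_p$ and $Cr_q$ whenever the respective rate is below one. A rate equal to one needs no proof, since all losses are bounded.

Theorem 1 and (14) now give the first two upper bounds. The third follows from Theorem 2, (16) and $\|B\otimes A\|_2=\|B\|_2\|A\|_2$. Here $\lambda_p\le C$, so the transient term is at most $C/N$ when $m\ge2\ln N$.

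*Lower bounds.* We set one factor equal to $I$ and vary the other, of dimension $d$ and sparsity $s=s_d$. Each lower bound then applies to the product as well.

In (a) and (b), the varying factor is $I+\theta B$, with $\langle I,B\rangle=0$ and $\|\theta B\|\le1/2$. It therefore equals its own shape. Parseval's identity gives $\|R-R'\|_F^2\le nq\|S-S'\|_2^2$. For centered Gaussian laws with covariance eigenvalues in $[1/2,2]$, the Kullback–Leibler divergence is at most $C$ times the squared Frobenius distance of the covariances. So the divergence between two such models is at most $CN\theta^2\|B-B'\|_2^2$.

Fano's inequality, or Le Cam's for two models [26, Theorems 2.2 and 2.5], gives the following principle.

> (F) Suppose a family of at least $e^{\mathsf h}>1$ such models lies in $\mathcal F$, all its pairwise squared distances are of order $\epsilon^2$, and $N\epsilon^2\le c\,\mathsf h$ for a small enough $c$. Then the minimax risk is at least a constant times $\epsilon^2$.

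Put $h=\lfloor d/2\rfloor$.

*(a) Values of the entries.* If $s\ge h$, let $k=\min\{h,\lfloor s/h\rfloor\}$ and use blocks
$$k^{-1/2}\begin{bmatrix}0&O\\O^\top&0\end{bmatrix},\qquad O\in\{\pm1\}^{k\times k}.$$
If $s<h$, let $k=1$ and use blocks $\pm\operatorname{diag}(1,-1)$.

For an integer $J\ge1$, let each of $B_1,\dots,B_J$ be block diagonal with $\lfloor h/k\rfloor$ such blocks, padded with zeros. These matrices are traceless and share a support with at most $s$ edges. Together they contain
$$D=J\lfloor h/k\rfloor k^2\asymp Jdk\asymp J(d+s)$$
free signs.

For uniformly random signs, $E\|O\|\le C\sqrt k$ [23, Sec. 4.4]. By Markov's inequality, each block has norm at most a constant with probability at least $0.99$. So all blocks do for a fraction at least $0.99^D$ of the sign vectors. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains a fraction at most $e^{-D/8}$. Greedy selection therefore yields at least $e^{D/10}$ sign vectors with bounded blocks and pairwise Hamming distances above $D/4$.

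For the factor $p$, take $J=1$ and $\Omega=I+\theta B_1$. The squared distances are of order $\theta^2$, and (F) gives the lower bound $c\min\{1,(p+s_p)/N\}$.

For the factor $q$, fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$. Take
$$\Phi(f)=I+\theta\sum_{l=1}^J\varphi(2J|f|-l+1)B_l,\qquad|f|\le1/2 .$$
This function is real, symmetric and even. If $\theta\le cJ^{-\beta}$, it is the inverse PSD factor of a process in $\mathcal F$. The squared distances are again of order $\theta^2$, so (F) gives the lower bound $c\min\{J^{-2\beta},Jx\}$, where $x=(q+s_q)/N$. Choosing $J=\lceil x^{-1/(2\beta+1)}\rceil$ yields $c\min\{1,x^{2\beta/(2\beta+1)}\}$.

In particular, the risk for either factor is at least $c\min\{1,d/N\}$.

*(b) Locations of the edges.* We show that the risk is at least $c\min\{1,s\ell_d/N\}$. If $d<16$ or $s<8$, then $s\ell_d\le Cd$ and (a) suffices. Otherwise redefine
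$$k=\max\{1,\min(\lfloor s/h\rfloor,\lfloor h/8\rfloor)\},\qquad w=\min\{s,\lfloor h/k\rfloor\}\ge8,\qquad D=k^2w\le s .$$
If $s\ge h$, then $D\asymp s$, $kw\asymp d$ and $w\asymp d^2/s$. If $s<h$, then $k=1$, $D=w=s$ and $s\ln(ed/s)\le d$. In both cases
$$s\ell_d\le C(d+D\ln w).\tag{17}$$

Take $k$ left groups and $k$ right groups, each of $w$ vertices. Join every left group to every right group by an independent uniform perfect matching. The result is a $k$-regular bipartite graph with $D$ edges.

The number $F$ of fixed points of a uniform permutation of $w$ elements satisfies $Ey^F=\sum_{j=0}^w(y-1)^j/j!\le e^y$ for $y\ge1$. Take $y=w/2$ and apply Markov's inequality. The probability of sharing at least $D/2$ edges with a given graph of this type is then at most $(2e/w)^{D/2}$. Hence there are at least $e^{cD\ln w}$ such graphs, any two sharing fewer than $D/2$ edges.

By the theorem of Marcus, Spielman and Srivastava [27], every $k$-regular bipartite graph has a signed adjacency matrix $B$ with $\|B\|\le2\sqrt k$. (For $k\le2$ this is trivial.) Choose one for each graph, and set $\theta^2=c\min\{1/k,\ln w/N_d\}$. The squared distances are of order $\theta^2D/d$. So (F) gives the lower bound
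$$c\min\{kw/d,\ D\ln w/N\}.$$
If $s\ge h$, the first entry is of order one. If $s<h$, the second entry is the smaller, because $\ln w\le\ln d\le N_d$. The risk is thus at least $c\min\{1,D\ln w/N\}$. Together with (a) and (17), this proves the claim.

*(c) Unobserved lags.* Let $S_\pm(f)=(1\pm\theta\cos2\pi nf)I_q$, with $\theta=cn^{-\beta}$. The inverses have $\beta$-Hölder constant at most $C\theta n^\beta$, so both models lie in $\mathcal F$. Their autocovariances agree for $|\tau|<n$, so the data have the same law under both.

The two inverses have the same average trace, and $\|S_+^{-1}-S_-^{-1}\|_2^2\ge2\theta^2$. Every estimator of the shape, or of the product, therefore has risk at least $cn^{-2\beta}$ under one of the two models.

The maximum of the bounds in (a)–(c) is of order $r_p$ for the first factor, $r_q$ for the second, and $r_p+r_q$ for the product. $\Box$

## Appendix D. Proof of Theorem 4

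Let $\mathcal V_{q,M}$ be the lag space of order $M$, and let $V_M$ be the corresponding variable $V_q(I_p)$ of Lemma 3. Here $\delta_q\le Cq/N$. Thus, for a suitable $C$,
$$\bar V=\sum_{M\in\mathcal M}(V_M-CqM/N)_+\qquad\text{satisfies}\qquad E\bar V\le C\,\frac{\ln(2n)}{np}.$$
Since $\lambda x\le\min\{\lambda^2,\lambda x\}+x^2$ for $\lambda,x\ge0$, we have $e_q(B)\le2\|B\|_2^2+\operatorname{pen}_M(B)$ on $\mathcal V_{q,M}$.

When $A$ is fixed, (11) needs no bound on $\|B\|$. We may therefore define $V_M$ as a supremum over all of $\mathcal V_{q,M}$, with the same bound. Then for all $M\in\mathcal M$ and $B\in\mathcal V_{q,M}$,
$$|\xi(I,B)|\le2\eta\|B\|_2^2+C\operatorname{pen}_M(B)+\bar V.\tag{18}$$

Let $\Phi\in\mathcal V_{q,M}$ and $\Phi'\in\mathcal V_{q,M'}$ with $M'\le M$, and let $\Pi$ truncate to lags $|\tau|<M'$. Apply (18) to $\Phi-\Pi\Phi$ at order $M$, and to $\Pi\Phi-\Phi'$ at order $M'$. These two functions are orthogonal. Neither $\Pi$ nor $\mathrm{Id}-\Pi$ increases the $L^2$ norm of an entry. Moreover, $\min\{\lambda^2,\lambda x\}$ is subadditive in $x$ and nondecreasing in both arguments, and $\lambda_{q,M'}\le\lambda_{q,M}$. Therefore, for a constant $C_1$,
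$$|\xi(I,\Phi-\Phi')|\le2\eta\|\Phi-\Phi'\|_2^2+C_1\{\operatorname{pen}_M(\Phi)+\operatorname{pen}_{M'}(\Phi')\}+2\bar V.\tag{19}$$

Put $a=a_p(I)$ and $\Delta_M=\|\hat\Phi_M-\Phi^\diamond/a\|_2^2$. The population loss $-q^{-1}\int\ln\det\Phi+a\langle S^\diamond,\Phi\rangle$ has zero gradient at $\Phi^\diamond/a$. Inequality (12) uses only the eigenvalue bounds, so the excess population loss at $\hat\Phi_M$ lies between $\Delta_M/(2b^2)$ and $b^2\Delta_M/2$.

Fix $C_{\rm ic}\ge C_1$. By (7) and (19), for every $M\in\mathcal M$,
$$\frac{\Delta_{\hat M}}{2b^2}\le\frac{b^2}2\Delta_M+4\eta(\Delta_{\hat M}+\Delta_M)+2C_{\rm ic}\operatorname{pen}_M(\hat\Phi_M)+2\bar V .$$
Since $4\eta\le1/(4b^2)$, this gives $\Delta_{\hat M}\le C\{\Delta_M+\operatorname{pen}_M(\hat\Phi_M)+\bar V\}$.

Let $\Phi^\circ$ be a reference with bias $\varepsilon_M$, and put $B=\hat\Phi_M-\Phi^\circ/a$. Then $\Delta_M\le C\{e_q(B)+\varepsilon_M^2\}$. Splitting the penalty over $\mathcal S_q$ and its complement gives
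$$\operatorname{pen}_M(\hat\Phi_M)\le\frac{qM}N+\frac{2s_q\lambda_{q,M}^2}q+\frac{P_q(B)}{1-\alpha}\le C\{\rho_q+e_q(B)\}.$$
Take expectations and use (13), (14) and $v_q(u_q)\le C(M+\ln q)$. This proves the oracle inequality.

Under (A3), use (16) with the largest $M\in\mathcal M$ not exceeding (9). The remainder is absorbed, because
$$\frac{\ln(2n)}{np}\le C(np)^{-\frac{2\beta}{2\beta+1}}\le C\Big(\frac{q+s_q}N\Big)^{\frac{2\beta}{2\beta+1}}.$$
Boundedness of the loss gives the truncation at one. $\Box$

## References

[1] J. K. Tugnait, "Learning sparse high-dimensional matrix-valued graphical models from dependent data," arXiv:2404.19073, 2024.

[2] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[3] C. Leng and C. Y. Tang, "Sparse matrix graphical models," *J. Amer. Statist. Assoc.*, vol. 107, 2012.

[4] T. Tsiligkaridis, A. O. Hero and S. Zhou, "On convergence of Kronecker graphical lasso algorithms," *IEEE Trans. Signal Process.*, vol. 61, 2013.

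[5] X. Lyu, W. W. Sun, Z. Wang, H. Liu, J. Yang and G. Cheng, "Tensor graphical model: Non-convex optimization and statistical inference," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

[6] S. Zhou, "Gemini: Graph estimation with matrix variate normal instances," *Ann. Statist.*, vol. 42, 2014.

[7] K. Min, Q. Mai and X. Zhang, "Fast and separable estimation in high-dimensional tensor Gaussian graphical models," *J. Comput. Graph. Statist.*, vol. 31, 2022.

[8] H. Sun and K. Khare, "High dimensional convergence rates for sparse precision estimators for matrix-variate data," arXiv:2507.01741.

[9] C. Franks, R. Oliveira, A. Ramachandran and M. Walter, "Near optimal sample complexity for matrix and tensor normal models via geodesic convexity," arXiv:2110.07583.

[10] A. Jung, G. Hannak and N. Görtz, "Graphical LASSO based model selection for time series," *IEEE Signal Process. Lett.*, vol. 22, 2015.

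[11] J. K. Tugnait, "On sparse high-dimensional graphical model learning for dependent time series," *Signal Process.*, vol. 197, 2022.

[12] N. Deb, A. Kuceyeski and S. Basu, "Regularized estimation of sparse spectral precision matrices," arXiv:2401.11128.

[13] L. Wang, L. Shen and Z. Zhou, "Sparse spectral precision matrix estimation for high-dimensional time series," arXiv:2611.41520, 2026.

[14] J. K. Tugnait, "Conditional independence graph learning from dependent data via time-delay embedding," arXiv:2611.34616, 2026.

[15] T. T. Cai, Z. Ren and H. H. Zhou, "Optimal rates of convergence for estimating Toeplitz covariance matrices," *Probab. Theory Related Fields*, vol. 156, 2013.

[16] A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Statist.*, vol. 2, 2008.

[17] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

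[18] K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Ann. Statist.*, vol. 39, 2011.

[19] P. C. Bellec, G. Lecué and A. B. Tsybakov, "Slope meets Lasso: Improved oracle bounds and optimality," *Ann. Statist.*, vol. 46, 2018.

[20] J. Songsiri and L. Vandenberghe, "Topology selection in graphical models of autoregressive processes," *J. Mach. Learn. Res.*, vol. 11, 2010.

[21] A. Barron, L. Birgé and P. Massart, "Risk bounds for model selection via penalization," *Probab. Theory Related Fields*, vol. 113, 1999.

[22] M. A. Arcones and E. Giné, "On decoupling, series expansions, and tail behavior of chaos processes," *J. Theoret. Probab.*, vol. 6, 1993.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[24] R. A. Vitale, "Some comparisons for Gaussian processes," *Proc. Amer. Math. Soc.*, vol. 128, 2000.

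[25] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[26] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[27] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

[28] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, 2010.
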